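# LP-Based Staffing and Routing in a Large Call Center: A Short Pathwise Proof of Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

This paper revisits the multiclass, multipool call center of Bassamboo, Harrison, and Zeevi (2006), in which arrivals are doubly stochastic Poisson and service and patience times are exponential. Service and abandonment rates grow linearly with a scale parameter, and arrival rates grow faster. Those authors showed that a linear program (LP) yields both an asymptotic lower bound on expected cost and a policy that attains it. We give a short, self-contained proof that covers the same class of controls and dispenses with their logarithmic growth assumption. Interpolating the driving Poisson processes turns each sample path into a solution of a differential equation with a vanishing error term. Both halves of the theorem follow by integrating that equation against suitable weights. We treat observed arrival rates, consistently estimated rates, and discrete review with periods that shrink but are long relative to service times. One discrete-review variant, which suspends new service until all calls in progress have ended, needs a stronger growth restriction than the published one. We prove its optimality under a corrected restriction and show by example that the restriction cannot be weakened.

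*Subject classifications:* call centers; queueing; staffing; dynamic routing; abandonments; fluid limits; discrete review; linear programming duality.

## 1. Introduction

This paper is concerned with two decisions that a call center manager must make: how many agents to place in each pool before demand is known, and how to assign calls to agents as demand unfolds. Bassamboo, Harrison, and Zeevi (2006), hereafter BHZ, base both decisions on one LP, which minimizes the cost of unserved demand at a given vector of arrival rates. Their main result has two halves. No policy can asymptotically beat the cost that the LP predicts (their Theorem 1), and policies built from the LP solution attain that cost (their Theorems 2–4).

The difficulty is one of scale. The system sees on the order of $f(\kappa)$ arrivals but employs only on the order of $f(\kappa)/\kappa$ servers. The usual law of large numbers leaves an error $o(f(\kappa))$, which is too coarse to tell whether customers are waiting or servers are idle. Moreover, admissible controls may anticipate the future, so the compensated departure processes need not be martingales.

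One device removes both obstacles. Join every $L$th jump of a unit-rate Poisson process by straight lines. The resulting path stays within $L$ of the process forever, and the long-run average distance of its slope from one is at most $L^{-1/2}$. Neither fact refers to a control. Our contributions are as follows.

(1) We use this device to show that, under any admissible controls, the scaled headcount is uniformly close to a solution of the fluid equation with a vanishing error term (see Proposition 1).

(2) We obtain the lower bound by multiplying that equation by dual prices (see Theorem 1).

(3) We obtain the matching upper bound by integrating the equation over the times at which the smoothed headcount exceeds the LP allocation (see Theorem 2). This one calculation also covers consistently estimated arrival rates (see Theorem 3). Neither result needs the BHZ assumption $\kappa\log\kappa/f(\kappa)\to0$.

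(4) We deduce the asymptotic optimality of discrete review under weaker hypotheses than those of BHZ, both when services may be interrupted and when each server switches to the new plan on finishing its call (see Theorem 4). If instead all servers wait for the last call to finish, as in §4.4 of BHZ, the published hypotheses do not suffice. For that variant we prove the result under a corrected condition, which allows every polynomial $f$ with the BHZ review periods, and we show that the condition is sharp (see Proposition 4).

**Earlier Approaches and Related Work.** The model, the parameter regime, and the LP-based policies are due to BHZ, and the staffing program to Harrison and Zeevi (2005). Behind them lies the pointwise stationary approximation of Green and Kolesar (1991) and Whitt (1991). Bassamboo et al. (2005) add admission control, Bassamboo et al. (2009) carry the method to networks without formal limit theory, and Bassamboo and Zeevi (2009) study staffing from data.

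The closest proof known to us is the original one. It rests on three propositions and seven lemmas; the lemmas are proved in an online companion, which we have not seen. Its ingredients include weak limits of subsequences of controls, an almost sure uniform bound on the scaled headcount, two lemmas showing that truncation is negligible, and an exponential martingale bound for the rate estimator. None of these is needed here. We retain from BHZ the use of Fatou's lemma to pass from paths to expectations.

Our tools have antecedents of their own. Approximating a rough path uniformly by one of small variation is the idea behind truncated variation (Łochowski 2013, Łochowski and Miłoś 2013), and our interpolation is a crude instance of it for the centered Poisson process. Testing fast dynamics against a function of the fast variable is standard in stochastic averaging (Kurtz 1992), as is the use of dual prices to bound the value of a control problem. Continuous piecewise linear selections of LP solutions go back to Walkup and Wets (1969).

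Section 2 states the model, and §3 gives the parameter regime and the smoothed dynamics. Section 4 contains the main results, §5 the example, and §6 some closing comments. All proofs are in Appendix A.

## 2. Problem Formulation

There are $m$ customer classes, $r$ server pools, and $n$ activities. In activity $j$, a server from pool $k(j)$ serves a customer of class $i(j)$ at exponential rate $\mu_j>0$. Each waiting class $i$ customer abandons at exponential rate $\gamma_i>0$. Define the matrices

$$
A_{kj}=\mathbb I_{\{k=k(j)\}},\qquad B_{ij}=\mathbb I_{\{i=i(j)\}},\qquad R_{ij}=\mu_jB_{ij},\qquad \Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_m).
$$

The arrival rate $\Lambda=(\Lambda(t):0\le t\le T)$ is a continuous $\mathbb R^m_+$-valued process with $\mathbb E\int_0^T\Lambda_i\,dt<\infty$ for each $i$. The system starts empty. It is driven by unit-rate Poisson processes $N_i^{(1)},N_i^{(2)},N_i^{(3)}$, $i=1,\dots,m$, which are independent of each other and of $\Lambda$. Throughout, $|\cdot|$ is the maximum norm, and vector inequalities hold componentwise.

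**Controls and Objective.** A *staffing vector* is a deterministic $b\in\mathbb R^r_+$. A *control* is an $\mathbb R^n_+$-valued process $X$ whose paths are right continuous with left limits. Here $X_j(t)$ is the number of servers engaged in activity $j$. The control is *admissible* for $b$ if there are a headcount process $Z$ and a queue-length process $Q$ such that, for all $t\in[0,T]$ and all $i$,

$$
AX(t)\le b,\qquad Q(t)=Z(t)-BX(t)\ge0, \tag{1}
$$

$$
Z_i(t)=N_i^{(1)}\Big(\int_0^t\Lambda_i\,ds\Big)-N_i^{(2)}\Big(\int_0^t(RX)_i\,ds\Big)-N_i^{(3)}\Big(\int_0^t\gamma_iQ_i\,ds\Big). \tag{2}
$$

The three terms in (2) count arrivals, service completions, and abandonments. Write $F_i(t)$ for the first term and $G_i$ for the value of the third at time $T$. With personnel costs $c_k>0$ and abandonment penalties $p_i\ge0$, the total cost is

$$
\mathcal J=c\cdot b+p\cdot G.
$$

We assume $\mathbb E\int_0^Tp\cdot\Lambda\,dt>0$, since otherwise an unstaffed center costs nothing.

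**Discussion.** This is the BHZ definition of admissibility. It permits fractional allocations, interruption of service, and knowledge of the future. Theorems 1–3 below allow all three.

## 3. The Asymptotic Parameter Regime

**A Sequence of Systems.** Let $f$ be a positive function such that

$$
\nu:=f(\kappa)/\kappa\to\infty\quad\text{as }\kappa\to\infty.
$$

System $\kappa\in\mathbb N$ has data $f(\kappa)\Lambda$, $\kappa R$, $\kappa\Gamma$, and $\kappa c$ in place of $\Lambda$, $R$, $\Gamma$, and $c$. Its staffing vector, processes, and cost carry a superscript $\kappa$. We usually write $f$ for $f(\kappa)$.

**Definition 1.** A sequence of staffing vectors and admissible controls with costs $\mathcal J_*^\kappa$ is *asymptotically optimal* if $\limsup_{\kappa}\mathbb E\mathcal J^\kappa_*/\mathbb E\mathcal J^\kappa\le1$ for the costs $\mathcal J^\kappa$ of every other such sequence.

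The natural unit for servers and customers is $\nu$, so set

$$
x^\kappa=X^\kappa/\nu,\qquad q^\kappa=Q^\kappa/\nu,\qquad z^\kappa=Z^\kappa/\nu=q^\kappa+Bx^\kappa.
$$

Then $\mathcal J^\kappa/f=c\cdot b^\kappa/\nu+p\cdot G^\kappa/f$, and (2) becomes

$$
\nu z_i^\kappa(t)=N_i^{(1)}\Big(f\!\int_0^t\Lambda_i\,ds\Big)-N_i^{(2)}\Big(f\!\int_0^t(Rx^\kappa)_i\,ds\Big)-N_i^{(3)}\Big(f\!\int_0^t\gamma_iq_i^\kappa\,ds\Big). \tag{3}
$$

**Smoothed Dynamics.** The next result replaces (3) by a differential equation.

**Proposition 1.** *With probability one, the following holds for every sequence of staffing vectors and admissible controls. There are absolutely continuous functions $w^\kappa:[0,T]\to\mathbb R^m$ with $w^\kappa(0)=0$, and integrable functions $\xi^\kappa$, such that*

$$
\Gamma q^\kappa=\Lambda-Rx^\kappa-\kappa^{-1}\dot w^\kappa+\xi^\kappa\quad\text{a.e. on }[0,T], \tag{4}
$$

*and, as $\kappa\to\infty$,*

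$$
\sup_{t\le T}|w^\kappa(t)-z^\kappa(t)|\to0,\qquad \int_0^T|\xi^\kappa|\,dt\to0,\qquad \frac{G^\kappa}{f}-\int_0^T\Gamma q^\kappa\,dt\to0. \tag{5}
$$

**Comparison with the Usual Fluid Estimate.** The functional strong law gives (4) only in integrated form, with an error that is small in the supremum norm. Here the error is small in $L^1$ *before* integration. We may therefore integrate (4) over any measurable set of times, however irregular and however it depends on the path.

## 4. Main Results

### 4.1. The Lower Bound

For $\lambda\in\mathbb R_+^m$ and $b\in\mathbb R_+^r$, let

$$
\pi(\lambda,b)=\min\{p\cdot(\lambda-Rx):\ Rx\le\lambda,\ Ax\le b,\ x\ge0\}. \tag{6}
$$

The feasible set is nonempty and compact. With multipliers $p-y$ and $v$ on the first two constraints, LP duality gives

$$
\pi(\lambda,b)=\max_{(y,v)\in D}\,(y\cdot\lambda-v\cdot b),\qquad D=\{(y,v):\ y\le p,\ v\ge0,\ R^{\mathsf T}y\le A^{\mathsf T}v\}. \tag{7}
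$$

The polyhedron $D$ contains the origin. It contains no line, so the maximum is attained at one of its finitely many vertices. In particular, $\pi$ is Lipschitz. The function

$$
\varphi(b)=c\cdot b+\mathbb E\int_0^T\pi(\Lambda(t),b)\,dt
$$

is thus finite, continuous, and at least $c\cdot b$. Fix a minimizer $b_*\in\mathbb R^r_+$. Our assumptions on the costs give $\varphi(b_*)>0$.

**Theorem 1.** *Every sequence of staffing vectors and admissible controls satisfies*

$$
\liminf_{\kappa\to\infty}f(\kappa)^{-1}\,\mathbb E\mathcal J^\kappa\ge\varphi(b_*).
$$

Consequently, any sequence with $\mathbb E\mathcal J^\kappa/f\to\varphi(b_*)$ is asymptotically optimal.

### 4.2. Attaining the Bound When Λ Is Observed

The policies require a choice among the optimal solutions of (6).

**Proposition 2.** *There is a Lipschitz map $\psi:\mathbb R^m_+\times\mathbb R^r_+\to\mathbb R^n_+$ such that $\psi(\lambda,b)$ is optimal in (6) for every $(\lambda,b)$.*

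Fix any continuous optimal selection $\psi$, Lipschitz or not, and put $x^*(t)=\psi(\Lambda(t),b_*)$. The allocation $\nu x^*(t)$ may call for more customers than are present, so it must be cut back.

**Definition 2 (Minimal Truncation).** Let $\widehat X$ be a control, called the *target*, with $A\widehat X\le b$. A control $X$ that is admissible for $b$ is a *minimal truncation* of $\widehat X$ if, for all $j$ and $t$, we have $X_j(t)\le\widehat X_j(t)$, with equality whenever $Q_{i(j)}(t)>0$.

For example, one may fill the activities of each class up to their targets, in index order, until the customers run out. The proof needs only an approximate form of this property.

**Definition 3.** A sequence of admissible controls *follows* $x^*$ if there are measurable processes $\delta^\kappa\ge0$ with $\mathbb E\int_0^T\delta^\kappa\,dt\to0$ such that, for all $j$ and $t$,

$$
\begin{aligned}
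x_j^\kappa(t)&\le x_j^*(t)+\delta^\kappa(t),\\
x_j^\kappa(t)&\ge x_j^*(t)-\delta^\kappa(t)\quad\text{whenever }q^\kappa_{i(j)}(t)>0.
\end{aligned} \tag{8}
$$

**Theorem 2.** *If $b^\kappa/\nu\to b_*$ and the corresponding admissible controls follow $x^*$, then $\mathbb E\mathcal J^\kappa/f(\kappa)\to\varphi(b_*)$. In particular, the staffing vectors $\nu b_*$ together with any minimal truncations of $\nu x^*$ are asymptotically optimal.*

The second assertion is the case $\delta^\kappa=0$. It is Theorem 2 of BHZ without their growth assumption.

### 4.3. Tracking Policies When Λ Is Estimated

Let $\hat\Lambda^\kappa$ be a nonnegative estimator of $f\Lambda$ whose paths are right continuous with left limits. Suppose that

$$
\hat\Lambda^\kappa(t)/f(\kappa)\to\Lambda(t)\quad\text{in probability, for each }t\in(0,T]. \tag{9}
$$

This is weaker than the almost sure, locally uniform consistency that BHZ require. The associated target is

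$$
\widehat X^\kappa(t)=\nu\,\psi\big(\hat\Lambda^\kappa(t)/f,\ b_*\big). \tag{10}
$$

**Theorem 3.** *If (9) holds, then the staffing vectors $\nu b_*$ together with any minimal truncations of (10) are asymptotically optimal.*

Given $g=g(\kappa)>0$, and setting $F^\kappa(t)=0$ for $t<0$, the sliding-window and discrete-review estimators are

$$
\hat\Lambda^\kappa(t)=g\,\big[F^\kappa(t)-F^\kappa(t-1/g)\big], \tag{11}
$$

$$
\hat\Lambda^\kappa(t)=g\,\big[F^\kappa(\lfloor gt\rfloor/g)-F^\kappa((\lfloor gt\rfloor-1)/g)\big]. \tag{12}
$$

**Proposition 3.** *If $g\to\infty$ and $g/f\to0$, then both (11) and (12) satisfy (9).*

### 4.4. Discrete-Review Policies

With the estimator (12), the target (10) changes only at the *review instants* $t_l=l/g$. Round the staffing vector $\nu b_*$ and each period's target to nonnegative integers, and denote the results by $b^\kappa$ and $\widehat X^\kappa$. Any rounding rule will do that moves each component by at most one and preserves $A\widehat X^\kappa\le b^\kappa$. For instance, round staffing up and targets down.

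We consider three ways of passing from one target to the next.

- **Preemptive switching.** The control is a minimal truncation of $\widehat X^\kappa$ at all times.
- **Gradual switching.** No service is interrupted. A waiting class $i(j)$ customer may start activity $j$ only if $X_j^\kappa<\widehat X_j^\kappa$ and pool $k(j)$ has an idle server. No customer is left waiting when such a start is possible.
- **Draining.** At each review instant, the services in progress are allowed to finish, and no new service starts until all have done so. Outside these *drains*, the control is a minimal truncation of $\widehat X^\kappa$.

The statement of Theorem 4 in BHZ mentions only minimal truncation, while the accompanying description and proof concern draining. Gradual switching is the rule in their simulations, apart from their use of spare servers.

For the last two policies, all choices are nonanticipating. Each class $i$ completion in (2) is attributed at random to a server working on that class, with probability proportional to its rate. This is the usual system with exponential service times. Given the history at a fixed time, the services in progress have independent exponential remaining durations, with rates $\kappa\mu_j$.

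**Theorem 4.** *Suppose that $g\to\infty$ and $g/\kappa\to0$. With the staffing vectors $b^\kappa$ above, preemptive switching and gradual switching are asymptotically optimal. Draining is asymptotically optimal if, in addition,*

$$
\frac{g(\kappa)}{\kappa}\,\log\frac{f(\kappa)}{\kappa}\to0. \tag{13}
$$

BHZ take $g=\kappa^\alpha$ with $0<\alpha\le1/2$, which satisfies our first two hypotheses. For that choice, (13) says $\log f=o(\kappa^{1-\alpha})$, whereas they assume only $\log f=o(\kappa)$. For draining, our restriction on fast growth of $f$ is therefore stronger than the published one. The next section shows that this is unavoidable.

## 5. An Example

Consider one class, one pool, and one activity, with $\Lambda\equiv1$, $T=\mu=\gamma=c=1$, and $p=2$. Then $\varphi(b)=b+2(1-b)^+$, so $b_*=1$ and $\varphi(b_*)=1$. Let $\nu$ be integer valued, and take $b^\kappa=\nu$.

**Proposition 4.** *In this system, with $g\to\infty$ and $g/\kappa\to0$, draining is asymptotically optimal if and only if (13) holds.*

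The reason is that the longest of $\nu$ services lasts about $\kappa^{-1}\log\nu$, and this time must be negligible relative to a review period.

Now take $\nu=\lceil\exp(\kappa/\log(\kappa+1))\rceil$, $f=\kappa\nu$, and $g=\kappa^\alpha$ with any $\alpha\in(0,1/2]$. Then $\kappa\log\kappa/f\to0$ and $\kappa^{-1}\log f\to0$, so all the hypotheses of Theorem 4 in BHZ hold. Yet (13) fails. Read as a statement about draining, that theorem is thus false for this very rapidly growing $f$. Gradual switching, which is also nonpreemptive, remains asymptotically optimal.

## 6. Concluding Remarks

The two scales of the regime play separate roles in the proof. The condition $\nu\to\infty$ lets us smooth the Poisson processes without visibly changing the headcount. The condition $\kappa\to\infty$ removes the derivative term in (4) after integration. Because these steps do not interact, Theorems 1–3 require no relation between the two rates.

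Like the results of BHZ, ours concern only the leading term of the cost. They give no rate of convergence, and they do not address nonexponential patience times.

## Appendix A. Proofs of the Results

Integrals without limits are over $[0,T]$ with respect to time. The superscript $\kappa$ is dropped from $x,q,z,w,\xi$, and $\delta$.

**Proof of Proposition 1.**

*Step 1 (interpolation).* Let $N$ be one of the $3m$ Poisson processes, and let $L$ be a positive integer. Let $\sigma_k$ be the time of jump number $kL$, with $\sigma_0=0$. Let $N_L$ be the piecewise linear function through the points $(\sigma_k,kL)$. Then

$$
\sup_{u\ge0}|N_L(u)-N(u)|\le L,\qquad \int_{\sigma_{k-1}}^{\sigma_k}|N_L'(u)-1|\,du=|L-(\sigma_k-\sigma_{k-1})|.
$$

The differences $\sigma_k-\sigma_{k-1}$ are i.i.d. with mean and variance $L$, so the last expression has mean at most $\sqrt L$. By the strong law, almost surely,

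$$
\int_0^{\sigma_K}|N_L'(u)-1|\,du\le2K\sqrt L\quad\text{for all large }K. \tag{14}
$$

Fix a sample point at which (14) holds for every $N$ and $L$, and at which $N(u)/u\to1$ for every $N$. With $H=1+\max_i\int\Lambda_i$, we then have $F_i^\kappa(T)\le Hf$ for all $i$ and all large $\kappa$.

*Step 2 (time change).* Each term on the right of (3) has the form $N(fa(t))$, where $a$ is nondecreasing and absolutely continuous with $a(0)=0$. Departures cannot exceed arrivals, so $N(fa(T))\le Hf$ for all three terms. Hence $fa(T)\le\sigma_K$ with $K=\lfloor Hf/L\rfloor+1$. The substitution $u=fa(t)$ and (14) give

$$
\int\Big|\frac1f\frac{d}{dt}N_L(fa(t))-\dot a(t)\Big|=\frac1f\int_0^{fa(T)}|N_L'(u)-1|\,du\le\frac{3H}{\sqrt L} \tag{15}
$$

for all $\kappa\ge\kappa_0(L)$. The threshold $\kappa_0(L)$ depends on the sample point but not on the control.

*Step 3 (choice of $L$).* For large $\kappa$, let $L$ be the largest integer with $L\le\sqrt\nu$ and $\kappa_0(L)\le\kappa$; for the finitely many other $\kappa$, take $L=1$. Then $L\to\infty$ and $L/\nu\to0$. Define $\nu w_i$ as the right side of (3) with each $N$ replaced by $N_L$, and define $\xi$ by (4). Since $\kappa\nu=f$, the bound $|N_L-N|\le L$ and (15) yield

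$$
\sup_t|w-z|\le\frac{3L}{\nu},\qquad \int|\xi_i|\le\frac{9H}{\sqrt L},\qquad \Big|\frac{G_i^\kappa}{f}-\int\gamma_iq_i\Big|\le\frac Lf+\frac{3H}{\sqrt L}.
$$

All three bounds tend to zero. □

**Proof of Theorem 1.** We may assume that the lower limit is finite and pass to a deterministic subsequence that attains it. Because every $c_k$ is positive, $b^\kappa/\nu$ is then bounded, and we may assume $b^\kappa/\nu\to b$. Fix a sample point as in Proposition 1.

*Step 1 (multiplying by prices).* Integrating (4), and using $x\ge0$ and $w(T)\ge-o(1)$, gives $\int\Gamma q\le\int\Lambda+o(1)$. Also, $x$ is bounded because $Ax\le b^\kappa/\nu$. Since $z=q+Bx$, it follows from (5) that $\int|w|=O(1)$.

Let $(y,v):[0,T]\to D$ be a Lipschitz path with $y(T)=0$. The definition of $D$ gives $y\le p$ and $y\cdot Rx\le v\cdot Ax\le v\cdot b^\kappa/\nu$. Multiply (4) by $y$ and integrate by parts:

$$
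\int p\cdot\Gamma q\ \ge\ \int y\cdot\Gamma q\ =\ \int y\cdot(\Lambda-Rx)+\frac1\kappa\int\dot y\cdot w+\int y\cdot\xi\ \ge\ \int(y\cdot\Lambda-v\cdot b)-o(1).
$$

By (5),

$$
\liminf_\kappa\ p\cdot G^\kappa/f\ \ge\ \int(y\cdot\Lambda-v\cdot b). \tag{16}
$$

*Step 2 (choosing the prices).* Order the vertices of $D$. For $t\le T$, let $(y_0,v_0)(t)$ be the first vertex that is optimal in (7) for $(\Lambda(t),b)$. For $t>T$, set it to zero. This path is bounded and measurable. Its average over $[t,t+\epsilon]$ is Lipschitz in $t$, lies in $D$ by convexity, and vanishes at $t=T$. As $\epsilon\downarrow0$, these averages converge boundedly and almost everywhere to $(y_0,v_0)$. Applying (16) to them gives

$$
\liminf_\kappa\ p\cdot G^\kappa/f\ \ge\ \int\pi(\Lambda,b)\quad\text{a.s.}
$$

Add the personnel cost and apply Fatou's lemma to get $\liminf_\kappa\mathbb E\mathcal J^\kappa/f\ge\varphi(b)\ge\varphi(b_*)$. □

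**Proof of Proposition 2.** By (7), $\pi$ is the maximum of finitely many linear functions. Its regions of linearity therefore subdivide the orthant into finitely many polyhedral cones that meet along common faces. Refine these into simplicial cones by barycentric subdivision of a cross section. Choose an optimal solution of (6) at one generator of each ray, and extend linearly over each simplicial cone.

The resulting map is continuous and piecewise linear, hence Lipschitz. Its values are feasible because the constraints are linear and homogeneous in $(x,\lambda,b)$. They are optimal because, on each cone, the objective value and $\pi$ are linear and agree at the generators. □

**Proof of Theorem 2.** Fix a class $i$ and a sample point as in Proposition 1. Let $\beta^*=(Bx^*)_i$ be the scaled number of servers that the LP assigns to this class. Step 1 shows that almost nobody waits when the headcount is below this level, and that almost no service is lost when it is above. Step 2 integrates (4) over the times spent above the level, and Step 3 takes expectations.

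*Step 1.* Put $C=\max\{\gamma_i,\mu_1,\dots,\mu_n\}$. We claim that at all times

$$
q_i\le(z_i-\beta^*)^++n\delta,\qquad (Rx^*-Rx)_i\le C\big[(\beta^*-z_i)^++n\delta\big]. \tag{17}
$$

If $q_i>0$, then (8) gives $x_j\ge x_j^*-\delta$ for every activity of class $i$. Thus $q_i=z_i-(Bx)_i\le z_i-\beta^*+n\delta$ and $(Rx^*-Rx)_i\le Cn\delta$.

If $q_i=0$, the first inequality is trivial and $z_i=(Bx)_i$. The numbers $x_j^*+\delta-x_j$ are nonnegative by (8), so

$$
(Rx^*-Rx)_i\le C\sum_{j:\,i(j)=i}(x^*_j+\delta-x_j)\le C(\beta^*-z_i+n\delta).
$$

This proves (17).

*Step 2.* Fix $\epsilon>0$. Since $\beta^*$ is continuous and nonnegative, there is a Lipschitz function $\beta\ge0$, not depending on $\kappa$, with $|\beta-\beta^*|\le\epsilon$. Put $\theta=|w-z|+\epsilon+n\delta$.

Where $w_i\le\beta$, (17) gives $\gamma_iq_i\le C\theta$. Where $w_i>\beta$, it gives $(Rx^*-Rx)_i\le C\theta$, which we substitute in (4). Because $\Lambda-Rx^*\ge0$, in both cases

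$$
\gamma_iq_i\le(\Lambda-Rx^*)_i+C\theta+|\xi|-\kappa^{-1}\dot w_i\,\mathbb I_{\{w_i>\beta\}}\quad\text{a.e.} \tag{18}
$$

The absolutely continuous function $(w_i-\beta)^+$ starts at zero and has derivative $(\dot w_i-\dot\beta)\mathbb I_{\{w_i>\beta\}}$ almost everywhere. Therefore

$$
\int\dot w_i\,\mathbb I_{\{w_i>\beta\}}=(w_i(T)-\beta(T))^++\int\dot\beta\,\mathbb I_{\{w_i>\beta\}}\ \ge\ -\int|\dot\beta|.
$$

Integrate (18) and use (5). Letting $\kappa\to\infty$ and then $\epsilon\downarrow0$, we obtain

$$
\limsup_\kappa\Big[\frac{G_i^\kappa}{f}-Cn\int\delta\Big]\le\int(\Lambda-Rx^*)_i\quad\text{a.s.} \tag{19}
$$

*Step 3.* The random variables

$$
Y^\kappa=\frac{F_i^\kappa(T)-G_i^\kappa}{f}+Cn\int\delta
$$

are nonnegative. Since $F_i^\kappa(T)/f\to\int\Lambda_i$ almost surely, (19) gives $\liminf_\kappa Y^\kappa\ge\int(Rx^*)_i$. We have $\mathbb EF_i^\kappa(T)/f=\mathbb E\int\Lambda_i<\infty$ and $\mathbb E\int\delta\to0$, so Fatou's lemma applied to $Y^\kappa$ yields

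$$
\limsup_\kappa\ \mathbb EG_i^\kappa/f\le\mathbb E\int(\Lambda-Rx^*)_i.
$$

Multiply by $p_i$, sum over $i$, and add the personnel cost. As $p\cdot(\Lambda-Rx^*)=\pi(\Lambda,b_*)$, the result is $\limsup_\kappa\mathbb E\mathcal J^\kappa/f\le\varphi(b_*)$. Theorem 1 supplies the reverse inequality. □

**Proof of Theorem 3.** Any minimal truncation satisfies (8) with $\delta=|\widehat X^\kappa/\nu-x^*|$. This process is bounded by $|b_*|$. By (9) and the continuity of $\psi$, it tends to zero in probability at each $t>0$. Bounded convergence gives $\mathbb E\int\delta\to0$, and Theorem 2 applies. □

**Proof of Proposition 3.** Fix $t>0$. For large $\kappa$, either estimator is $g$ times the number of arrivals in a deterministic window $I\subset[t-2/g,t]\subset[0,T]$ of length $1/g$. Given $\Lambda$, the class $i$ count is Poisson. Hence $\hat\Lambda_i^\kappa(t)/f$ has conditional mean $g\int_I\Lambda_i\,ds$, which tends to $\Lambda_i(t)$ by continuity. Its conditional variance is $g/f$ times that mean and so tends to zero. The conditional Chebyshev inequality and bounded convergence give (9). □

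**Proof of Theorem 4.** Since $b^\kappa/\nu\to b_*$, it suffices by Theorem 2 to find a process $\delta$ as in Definition 3 for each policy. Put $e=|\widehat X^\kappa/\nu-x^*|$. Rounding changes $e$ by at most $1/\nu$, so Proposition 3 and the proof of Theorem 3 give $\mathbb E\int e\to0$. Let $M=O(\nu)$ be the total number of servers, and let $\mu_0=\min_j\mu_j$. There are at most $gT+1$ review periods.

*Preemptive switching.* Take $\delta=e$.

*Gradual switching.* Let $U_j(t)$ count the activity $j$ services in progress at time $t$ that began before the current review period, and let $U=\sum_jU_j$. The starting rule ensures $X_j^\kappa\le\widehat X_j^\kappa+U_j$.

If $Q^\kappa_{i(j)}>0$ and $X_j^\kappa<\widehat X_j^\kappa$, then pool $k(j)$ is fully occupied. Its total allocation is therefore at least its total target. Its other activities exceed their targets by at most $U$ in all, so $X_j^\kappa\ge\widehat X_j^\kappa-U$. Thus (8) holds with $\delta=e+U/\nu$.

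For $0\le s<1/g$ we have $\mathbb EU(t_l+s)\le M\exp(-\kappa\mu_0s)$. Hence

$$
\mathbb E\int\frac U\nu\le\frac{(gT+1)M}{\nu\kappa\mu_0}=O(g/\kappa)\to0.
$$

*Draining.* Since $|X^\kappa-\widehat X^\kappa|\le M$ always, (8) holds with $\delta=e+M/\nu$ during drains and $\delta=e$ otherwise. Given the history at its start, the length of a drain is the maximum of at most $M$ independent exponential variables with rates at least $\kappa\mu_0$. The expected total time spent draining is therefore at most

$$
\frac{gT+1}{\kappa\mu_0}\sum_{k=1}^M\frac1k=O\Big(\frac{g\log\nu}{\kappa}\Big),
$$

which tends to zero by (13). □

**Proof of Proposition 4.** Sufficiency is part of Theorem 4. For necessity, we bound the cost below in terms of idleness and then show that idleness does not vanish.

*Step 1.* Here $0\le x\le1$ and $z=x+q$. The policy is nonanticipating, so each count in (3) has the same mean as its argument. Hence $\mathbb Ez(t)=\kappa\int_0^t(1-\mathbb Ez(s))\,ds$, which gives $\mathbb Ez(t)=1-\exp(-\kappa t)$. Therefore

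$$
\mathbb E\mathcal J^\kappa/f=1+2\,\mathbb E\int(z-x)\ \ge\ 1+2\,\mathbb E\int(1-x)-2/\kappa. \tag{20}
$$

*Step 2.* If (13) fails, there is $\eta\in(0,1)$ such that $\log\nu\ge\eta\kappa/g$ along a subsequence. Restrict attention to it, and put $h=\eta/(4g)$. Fix an integer $l$ with $1\le l\le g-1$, and fix $s\in(0,h)$.

Outside drains the control is $\min\{Z^\kappa,\widehat X^\kappa\}$, so no service is ever interrupted. Given the history at $t_l-s$, each service then in progress lasts beyond $t_l+s$ independently, with probability $\exp(-2\kappa s)\ge\nu^{-1/2}$. If $x(t_l-s)\ge\nu^{-1/4}$, there are at least $\nu^{3/4}$ such services. The conditional probability that none lasts so long is then at most $\exp(-\nu^{1/4})$.

If one does last, the drain begun at $t_l$ is still under way at $t_l+s$. In that case every service in progress at $t_l+s$ began before $t_l$. The expected number of services that span this interval is at most $\nu\exp(-\kappa s)$. Combining the cases,

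$$
\mathbb E\min\{x(t_l-s),x(t_l+s)\}\le\nu^{-1/4}+\exp(-\nu^{1/4})+\exp(-\kappa s).
$$

For $u,u'\le1$ we have $(1-u)+(1-u')\ge1-\min\{u,u'\}$. Integrating over $s$ gives, uniformly in $l$,

$$
\mathbb E\int_{t_l-h}^{t_l+h}(1-x)\,dt\ge h\,(1-o(1))-1/\kappa.
$$

These intervals are disjoint subsets of $[0,1]$, and there are at least $g-2$ of them. Since $g/\kappa\to0$, we obtain $\mathbb E\int(1-x)\ge\eta/4-o(1)$. By (20), $\mathbb E\mathcal J^\kappa/f\ge1+\eta/2-o(1)$ along the subsequence. The policy of Theorem 2 achieves the limit $1$, so draining is not asymptotically optimal. □
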